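\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[ruled,lined,linesnumbered]{algorithm2e}
\def\P{\mathbb{P}}\def\E{\mathbb{E}}\def\x{{\bf x}}\def\y{{\bf y}}\def\z{{\bf z}}
\def\err{\mathcal{E}}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}

\title{Approximate and balance: Spectral convergence in Monte Carlo integration without ever increasing the variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo integration (MC) with $N$ samples has mean squared error $\sigma^2(f)/N$ for every square-integrable $f$. Monte Carlo with least-squares can converge much faster for smooth $f$, but gives up this guarantee. We ask whether one can have both. Call a rule on $[0,1]^d$ \emph{safe} if its mean squared error is at most $\sigma^2(f)/N$ for every $f\in L_2$. We show that a safe rule must return the plain average of its samples for almost all data, even if it is allowed to be adaptive, nonlinear and biased. We deduce that no safe rule beats the rate $\exp(-CN^{1/(2d)})$ uniformly over a ball of analytic functions, and that safe rules with nonadaptive nodes do not beat it on almost any function drawn from a Gaussian model of analytic functions. We then construct a safe, unbiased, equal-weight rule, with one round of adaptivity, whose error is $O(\exp(-cN^{1/d}))$ for every $f$ analytic in a neighborhood of the cube. The constants depend on $f$, and only evaluations of $f$ are counted as cost. The rule uses an approximant of $f$ to place the samples rather than to weight them.
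\end{abstract}

\section{Introduction}
We consider the computation of
\[
I(f):=\int_\Omega f(\x)\,d\x,\qquad \Omega=[0,1]^d,
\]
from $N$ values of $f$. The Monte Carlo method (MC) averages $f$ over $N$ independent uniform points. Its mean squared error is $\sigma^2(f)/N$, where $\sigma(f)=\|f-I(f)\|_2$. This holds for every $N$ and every $f\in L_2$, so the user needs to know nothing about $f$. On the other hand, MC gains nothing when $f$ is smooth.

Nakatsukasa~\cite{Nak} observed that MC fits a constant to the samples and integrates the fit. Replacing the constant by a polynomial $p$ gives Monte Carlo with least-squares (MCLS), with asymptotic error $\|f-p\|_2/\sqrt N$. Letting the degree grow with $N$ gives MCLSA. The goals are listed in~\cite[\S2.3]{Nak}: keep the MC convergence, profit from the approximation, and converge superalgebraically for analytic $f$. Portier and Segers~\cite{PS} proved a central limit theorem for growing bases, and Migliorati and Nobile~\cite{MN} proved nonasymptotic bounds. These results do not ensure that the method is at least as accurate as MC for a given $f$ and $N$.

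Some classical methods do ensure this. Stratified sampling on a grid never increases the variance, and has error $O(N^{-1/2-1/d})$ for smooth $f$~\cite{Hab,Owen}. This suggests the following question, which to our knowledge has not been asked.
\begin{quote}
\emph{Can a rule converge spectrally for analytic integrands, and yet be no worse than MC for any square-integrable integrand?}
\end{quote}
We call a rule \emph{safe} if it has the second property. By spectral convergence we mean an error $O(\exp(-cN^{1/d}))$, the rate of tensor-product Gauss quadrature. The answer has three parts.
\begin{enumerate}
\item A safe rule returns the plain average of its samples, for almost all data. For Gaussian random integrands, its nodes are also uniformly distributed on average. In particular, MCLS and MCLSA with polynomials of positive degree are not safe.
\item A safe rule cannot beat $\exp(-CN^{1/(2d)})$ in the worst case over a ball of analytic functions. If its nodes do not depend on the data, the same limit applies to almost every function in a Gaussian model of analytic functions.
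\item Nevertheless the answer is yes. There is a safe rule that converges spectrally for every function analytic in a neighborhood of $\Omega$, with constants depending on the function.
\end{enumerate}
Part 1 leaves only one use for an approximant $p\approx f$, which is to choose the nodes. The rule in part 3 follows this principle:
\begin{quote}
\emph{Approximate} $f$ by $p$. Then \emph{balance}: choose the remaining nodes so that the plain average of $p$ is exactly $I(p)$.
\end{quote}
By part 2, neither the adaptivity nor the dependence of the constants on $f$ can be removed.

The paper proceeds as follows. Sections~\ref{sec:rigid} and~\ref{sec:barrier} prove parts 1 and 2. Section~\ref{sec:balance} shows how to balance a given function safely. Section~\ref{sec:mcb} presents the algorithm and proves part 3. Section~\ref{sec:relations} relates the construction to classical techniques.

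{\em Notation.} Integrands are Borel functions, and $\mu$ is Lebesgue measure on $\Omega$. Unless called closed, dyadic cubes are half-open, with the boundary of $\Omega$ included so that each level partitions $\Omega$. We write $T_\alpha$, $\alpha\in\mathbb N_0^d$, for the tensor-product Chebyshev polynomials on $\Omega$, and $|\alpha|=\alpha_1+\cdots+\alpha_d$. The letters $c,C$ denote positive constants that may change from line to line.

\section{Safe rules are Monte Carlo averages}\label{sec:rigid}
We allow very general algorithms. An \emph{$N$-point rule} draws a random seed $\omega$, chooses nodes
\[
\x_i=\x_i(\omega,y_1,\ldots,y_{i-1})\in\Omega,\qquad y_i=f(\x_i),\qquad i=1,\ldots,N,
\]
and returns $\hat I_N(f)=\Phi(\omega,\y)$, where $\y=(y_1,\ldots,y_N)$. All maps are measurable. We take the nodes to be distinct. This loses no generality, since a rule that would repeat a node or stop early can query a new node and ignore the answer. The rule is \emph{nonadaptive} if the nodes depend only on $\omega$. It is \emph{safe} if
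\begin{equation}\label{eq:safe}
\err_N(f)^2:=\E\big(\hat I_N(f)-I(f)\big)^2\le \frac{\sigma^2(f)}{N}\qquad\mbox{for all } f\in L_2 .
\end{equation}

A very rough integrand looks like independent noise, so a safe rule must also perform well on noisy data. Fix a dyadic cube $E$. In a \emph{noisy run} on $f_0$, the rule receives $y_i=f_0(\x_i)+\xi_i$. Here $\xi_i$ is drawn afresh, from one law if $\x_i\in E$ and from another otherwise. Both laws have mean zero and finite variance, and $v(\x)$ denotes the variance used at $\x$.

\begin{lemma}\label{lem:noise}
For a safe rule and $f_0\in L_2$, the noisy run satisfies
\[
\E\big(\Phi-I(f_0)\big)^2\le\frac{\sigma^2(f_0)+I(v)}{N}.
\]
\end{lemma}
{\sc proof.}
Take a dyadic level $j$ finer than $E$. Form $f_j$ by adding to $f_0$, on each cube of this level, an independent constant drawn from the appropriate noise law. Then $\E\sigma^2(f_j)\le\sigma^2(f_0)+I(v)$, and $I(f_j)\to I(f_0)$ in mean square.

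Draw the constant of each cube when the rule first visits it. The run on $f_j$ then agrees with the noisy run unless two nodes of the latter share a cube. As the nodes are distinct, the probability of this tends to zero. Hence $\hat I_N(f_j)-I(f_j)$ converges in distribution to $\Phi-I(f_0)$. Apply~\eqref{eq:safe} to $f_j$ and use Fatou's lemma.
\hfill$\square$

\medskip
Call a centered Gaussian field on $\Omega$ \emph{nondegenerate} if it has continuous paths and its covariance matrix at any finite set of distinct points is nonsingular. Write $\bar y=\frac1N\sum_iy_i$ and $n_E=\#\{i:\x_i\in E\}$.

\begin{theorem}\label{thm:rigid}
Consider a safe $N$-point rule.
\begin{enumerate}
\item[(i)] $\Phi(\omega,\y)=\bar y$ for almost every $\omega$ and Lebesgue almost every $\y\in\mathbb R^N$.
\item[(ii)] Let $f=f_0+\psi$, where $f_0$ is bounded and $\psi$ is a nondegenerate Gaussian field independent of $\omega$. Then almost surely $\hat I_N(f)=\frac1N\sum_if(\x_i)$. Moreover $\E\,n_E=N\mu(E)$ for every Borel set $E$, the expectation being over $\omega$ and $\psi$.
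\end{enumerate}
\end{theorem}
{\sc proof.}
(i) Apply Lemma~\ref{lem:noise} with a constant $f_0=\theta$ and standard normal noise. The $y_i$ are then independent $\mathcal N(\theta,1)$ variables, independent of $\omega$, and $\E(\Phi-\theta)^2\le1/N$ for all $\theta$. We now follow Blyth's proof that the sample mean is admissible~\cite{Bly}. Give $\theta$ the prior $\mathcal N(0,s^2)$, and let $D_s$ be the resulting density of $\y$. The posterior mean is $a_s\bar y$ with $a_s=N/(N+s^{-2})$, and the posterior variance is $1/(N+s^{-2})$. Thus
\[
\E_\omega\int(\Phi-a_s\bar y)^2D_s(\y)\,d\y\le\frac1N-\frac1{N+s^{-2}}\le\frac1{N^2s^2}.
\]
As $s\to\infty$, $sD_s$ converges pointwise to a positive function. Multiplying by $s$ and using Fatou's lemma gives (i).

(ii) First omit $\psi$. Fix a dyadic cube $E$ and $\eta>0$, and use the noise
\[
\xi_i=\eta Z_i+1_E(\x_i)B_iZ_i'/\epsilon .
\]
Here $Z_i,Z_i'$ are standard normal, $B_i$ is Bernoulli with mean $\epsilon$, and all are independent. Then $v=\eta^2+1_E/\epsilon$. For each $\omega$ the data have a density, so $\Phi=\bar y$ almost surely by (i). Therefore
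\[
N(\Phi-I(f_0))=\sum_i\big(f_0(\x_i)-I(f_0)+\eta Z_i\big)+\sum_i1_E(\x_i)B_iZ_i'/\epsilon .
\]
The first sum is bounded in mean square, uniformly in $\epsilon$. The second is a sum of martingale differences, with mean square $\E n_E/\epsilon$. Lemma~\ref{lem:noise} and the triangle inequality give $\E n_E\le N\mu(E)+o(1)$ as $\epsilon\to0$.

With probability at least $1-N\epsilon$, all $B_i$ vanish. Hence $\E n_E\le N\mu(E)$ in the run with noise $\eta Z_i$ alone. Summed over the cubes of one level, both sides equal $N$. So equality holds for every dyadic cube, and hence for every Borel set.

Conditioning on $\psi$, the same equality holds for the run on $f_0+\psi$ with noise $\eta Z_i$. It remains to let $\eta\to0$. Fix $\omega$. Since $\x_i$ is a function of $y_1,\ldots,y_{i-1}$, the conditional law of $y_i$ given these values is the same as if the nodes had been fixed in advance. The density of the data at $\y$ is therefore the normal density with mean $(f_0(\x_i))_i$ and covariance $\Sigma+\eta^2{\bf I}$. Here the nodes are those determined by $(\omega,\y)$, and $\Sigma$ is the covariance of $\psi$ at these nodes.

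This formula is also valid for $\eta=0$, because $\Sigma$ is nonsingular. The densities converge pointwise as $\eta\to0$, hence in $L_1$ by Scheff\'e's lemma. This proves $\E n_E=N\mu(E)$ without noise. The existence of a density for $\eta=0$, together with (i), proves the other claim.
\hfill$\square$

\medskip
The weights of polynomial MCLS integrate linear functions exactly. At independent nodes with a density, equal weights almost surely do not. So MCLS of positive degree is not safe, whatever the sample size and the sampling density.

\section{A barrier for analytic integrands}\label{sec:barrier}
Bernstein~\cite{Ber} showed that an equal-weight rule of degree $k$ on an interval needs at least $ck^2$ nodes. The cause is a nonnegative polynomial that is sharply peaked at an endpoint. Theorem~\ref{thm:rigid} lets us apply this idea to every safe rule.

Fix $R>1$. For $f=\sum_\alpha c_\alpha T_\alpha$ put $\|f\|_{(R)}=\sum_\alpha|c_\alpha|R^{|\alpha|}$. If this norm is finite, then $f$ is analytic in a neighborhood of $\Omega$ and $\|f\|_\infty\le\|f\|_{(R)}$. Our model of a typical analytic function is
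\begin{equation}\label{eq:psi}
\psi=\sum_\alpha(2R)^{-|\alpha|}Z_\alpha T_\alpha,\qquad Z_\alpha\mbox{ independent standard normal}.
\end{equation}
Almost surely $\|\psi\|_{(R)}<\infty$. The field is nondegenerate, since polynomials interpolate arbitrary data at distinct points.

\begin{theorem}\label{thm:barrier}
There is a constant $C=C(d,R)$ with the following properties.
\begin{enumerate}
\item[(i)] Every safe $N$-point rule satisfies $\sup_{\|f\|_{(R)}\le1}\err_N(f)\ge\exp(-CN^{1/(2d)})$.
\item[(ii)] For each $N$, fix a safe nonadaptive $N$-point rule. Then for almost every realization $\psi$ of~\eqref{eq:psi}, $\err_N(\psi)\ge\exp(-CN^{1/(2d)})$ for all sufficiently large $N$.
\end{enumerate}
\end{theorem}
{\sc proof.}
Let $k$ be the least integer with $(k+1)^{2d}\ge4N$. With $P_j$ the Legendre polynomials, put
\[
q_1(x)=\frac1{(k+1)^2}\Big(\sum_{j=0}^k(2j+1)P_j(1-2x)\Big)^2,\qquad q(\x)=\prod_{l=1}^dq_1(x_l).
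\]
Then $q\ge0$, $I(q)=1$ and $\|q\|_\infty=q(0)=(k+1)^{2d}$. Markov's inequality gives $|q_1'|\le8k^2q_1(0)$ on $[0,1]$. Hence $q\ge q(0)/2\ge2N$ on a dyadic corner cube $E$ of side at least $1/(32dk^2)$. It follows that
\begin{equation}\label{eq:hit}
\frac1N\sum_iq(\x_i)-I(q)\ge1\qquad\mbox{whenever }n_E\ge1 .
\end{equation}
We have $\mu(E)\ge c/N$. The Chebyshev coefficients of $q$ are at most $2^dq(0)$ in modulus, so $1\le\|q\|_{(R)}\le\|q\|_{(2R)}\le e^{Ck}$.

(i) Let $b=1/(2\|q\|_{(R)})$ and $f=bq+s\psi$. Choose $s>0$ so small that $s\|\psi\|_{(R)}\le b/4$ with probability at least $1-\mu(E)/2$. By Theorem~\ref{thm:rigid}(ii), the rule returns the average, and $\P(n_E\ge1)\ge\E n_E/N=\mu(E)$. Both events therefore occur with probability at least $\mu(E)/2$. When they do, $\|f\|_{(R)}\le1$, and the error is at least $b/2$ by~\eqref{eq:hit}. So some $f$ in the unit ball has $\err_N(f)^2\ge b^2\mu(E)/8$.

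(ii) Let $e(h)=\frac1N\sum_ih(\x_i)-I(h)$, regarded as an element of $L_2(\omega)$. By Theorem~\ref{thm:rigid}(ii), $\err_N(\psi)=\|e(\psi)\|$ for almost every $\psi$. The same theorem and~\eqref{eq:hit} give $\|e(q)\|\ge\mu(E)^{1/2}$, since the nodes do not depend on the integrand. By the triangle inequality, some $\alpha$ satisfies
\[
a:=(2R)^{-|\alpha|}\|e(T_\alpha)\|\ge\mu(E)^{1/2}/\|q\|_{(2R)} .
\]
Projecting $e(\psi)$ onto $e(T_\alpha)$ gives $\|e(\psi)\|\ge a|Z_\alpha+Y|$, where $Y$ is independent of $Z_\alpha$. Thus $\P(\err_N(\psi)<aN^{-2})\le N^{-2}$. The Borel--Cantelli lemma completes the proof.
\hfill$\square$

\section{Balancing a given function}\label{sec:balance}
Theorem~\ref{thm:barrier} leaves one possibility open. The polynomial $q$ changes with $N$, so an adaptive rule might still converge spectrally for each fixed integrand.

Divide $\Omega$ into $M=m^d$ equal cubes, called cells. A \emph{pilot sample} consists of one uniform point in each cell, drawn independently. Given a function $p$, we want to add $G$ points so that the average of $p$ over all $M+G$ points is exact.

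The difficulty is to do no harm to other functions. For example, the antithetic pair $x,1-x$ balances linear functions, but doubles the variance of those symmetric about $1/2$. We use three kinds of points.
\begin{itemize}
\item A few \emph{fine} points make the total error in $p$ an integer. They create no pairwise correlation.
\item Each \emph{switch} point has two possible positions, at which the values of $p$ differ by one. The switches remove the integer error. The correlations they create involve only a few linear functionals of the integrand.
\item The \emph{bulk} points restore the uniform distribution. They are stratified so as to save variance along those same functionals.
\end{itemize}

Let $K$ be a power of two. We call $p\in C^1(\Omega)$ \emph{$K$-regular} if $|\nabla p|\le K$ on $\Omega$, and if on some closed dyadic cube of side $1/K$ one of the partial derivatives has modulus at least $1/K$ throughout. A $K$-regular function is also $2K$-regular. Write
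\[
U(h)=\sum_{i=1}^M\big(h(\x_i)-I(h)\big),\qquad S(h)=\sum_{i=1}^{M+G}\big(h(\x_i)-I(h)\big).
\]

\begin{lemma}\label{lem:balance}
For each $K$ there is an $m_0(K,d)$ such that the following holds. Let $m\ge m_0$ and $G\ge M=m^d$. Let $p$ be a fixed $K$-regular function, and let $\x_1,\ldots,\x_M$ be a pilot sample. Using only $p$, the pilot nodes and independent randomness, one can draw $\x_{M+1},\ldots,\x_{M+G}$ so that $S(p)=0$ almost surely. Moreover, for every $h\in L_2$ there is a number $\beta=\beta(h,p)$ such that
\begin{align}
\E\big[S(h)\,\big|\,\x_1,\ldots,\x_M\big]&=U(h)-\beta U(p),\label{eq:cond}\\
\E S(h)^2&\le(M+G)\sigma^2(h)-\beta^2\,\E U(p)^2.\label{eq:var}
\end{align}
\end{lemma}
{\sc proof.}
Constants in this proof depend only on $K$ and $d$, and $m$ is taken large in terms of them.

\emph{Step 1: coordinates.}
Say the derivative in the definition of regularity is in the last coordinate, and let $\x^*$ be the center of the cube. Let $\mathcal Z\subset\mathbb R^{d-1}$ be the ball of radius $1/(4K^3)$ around the first $d-1$ coordinates of $\x^*$; for $d=1$ it is a point. On the segment of the cube above any $\z\in\mathcal Z$, the function $p$ is strictly monotone and takes all values within $1/(4K^2)$ of $p(\x^*)$.

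Replace $p$ by $4K^2(p-p(\x^*))$, which only rescales $\beta$. For $\z\in\mathcal Z$ and $|t|\le1$, the segment now contains a unique point $X(\z,t)$ at which $p=t$. If $\z$ is uniform on $\mathcal Z$, and $t$ is independent of $\z$ with density at most $8$, then $X(\z,t)$ has density at most $C$.

\emph{Step 2: fine and switch points.}
Put $L=2\lceil m^{d-1/2}\rceil$. Choose $F\in\{3,\ldots,8\}$ so that $6$ divides $G-L-F$. There will be $F$ fine points and $L$ switch points. Each has a \emph{base variable} $(\z,t)$, with $\z$ uniform on $\mathcal Z$ and independent of $t$.

For a fine point, $t$ is uniform on $[-\frac12,\frac12)$ and the node is $X(\z,t)$. Call its law $\nu_0$. For a switch point, $t$ is uniform on $[-\frac18,\frac18]$ and the node is $X(\z,t+\kappa)$ with $\kappa=\pm\frac12$. Let $\nu_1$ be the law of this node when
\begin{equation}\label{eq:marg}
\P(\kappa=\pm\tfrac12\mid\z,t)=\tfrac12\mp t/L .
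\end{equation}
Both laws have density at most $C$. Hence the measure
\[
\rho=G\mu-F\nu_0-L\nu_1
\]
has mass $G-L-F$ and a density $\rho'$ between $G/2$ and $G$.

For $h\in L_2$ and the base variable of a switch point, put
\[
u=\tfrac12\big[h(X(\z,t+\tfrac12))+h(X(\z,t-\tfrac12))\big],\qquad
\Delta=h(X(\z,t+\tfrac12))-h(X(\z,t-\tfrac12)).
\]
The value of $h$ at the node is $u+\kappa\Delta$. Define the linear functionals
\[
\beta=\E\Delta,\qquad\gamma=\E[\Delta t],\qquad
\ell=\sum_{\rm pilot,\,fine}\Cov\big(h(\x_i),p(\x_i)\big)+(L-1)\E[ut]-\E[\Delta t^2].
\]
On a cell, $p$ varies by at most $C/m$. Together with Step 1, this gives
\begin{equation}\label{eq:zeta}
\ell=I(h\zeta_1),\quad\gamma=I(h\zeta_2),\qquad\|\zeta_1\|_\infty\le C(m^{d-1}+L)\le CL,\quad\|\zeta_2\|_\infty\le C,
\end{equation}
where $\zeta_1,\zeta_2$ do not depend on $h$.

\emph{Step 3: bulk points.}
Order $\Omega$ by the value of $p$, breaking ties by the first coordinate. Cut it into consecutive strata $J$ of $\rho$-mass $6$. Let $\rho_J$ be the normalized restriction of $\rho$ to $J$, and write $\rho_J(h)=\int h\,d\rho_J$. Let $o_J$ be the oscillation of $p$ on $J$, so that $\sum_Jo_J\le C$. With the convention $0/0=0$, define
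\[
e_l=\frac{G\,\zeta_l}{2\rho'\|\zeta_l\|_\infty},\quad
e_{J,l}=\frac{e_l-\rho_J(e_l)}2\quad(l=1,2),\qquad
e_{J,3}=\frac{p-\rho_J(p)}{o_J}.
\]
Each $e_{J,l}$ has modulus at most $1$ on $J$ and mean zero under $\rho_J$. In each stratum we place six bulk points, with the laws $(1\pm e_{J,l})\rho_J$ for $l=1,2,3$. The laws of all the bulk points add up to $\rho$.

Let $\Gamma$ be the sum of $(\E h(\x_i))^2$ over the bulk points. Then
\[
\Gamma=\sum_J\Gamma_J,\qquad\Gamma_J=6\rho_J(h)^2+2\sum_{l=1}^3\rho_J(he_{J,l})^2 .
\]
For $l=1,2$ we have $e_l=\rho_J(e_l)+2e_{J,l}$ on $J$. Therefore $|\int he_l\,d\rho|\le C\sum_J\Gamma_J^{1/2}\le C(G\Gamma)^{1/2}$, and~\eqref{eq:zeta} yields
\begin{equation}\label{eq:slack}
\ell^2\le CL^2\Gamma/G,\qquad\gamma^2\le C\Gamma/G .
\end{equation}
For the two points with laws $(1\pm e_{J,l})\rho_J$, the covariances of $h$ and $p$ add up to
\[
2o_J\big[\rho_J(he_{J,3})-\rho_J(he_{J,l})\rho_J(e_{J,3}e_{J,l})\big].
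\]
Consequently
\begin{equation}\label{eq:bulk}
b:=\sum_{\rm bulk}\Cov\big(h(\x_i),p(\x_i)\big)\quad\mbox{satisfies}\quad|b|\le C\sum_Jo_J\Gamma_J^{1/2}\le C\Gamma^{1/2}.
\end{equation}

\emph{Step 4: sampling.}
For pilot and bulk points, the base variable is the node itself, and we put $\tau_i=p(\x_i)-\E p(\x_i)$. For fine and switch points put $\tau_i=t_i$. Let $T=\sum_i\tau_i$.

Draw all base variables independently, except for the value $t$ of the last fine point. Choose that value in $[-\frac12,\frac12)$ so that $T$ is an integer. A uniform variable modulo one stays uniform after an independent shift. Hence
\begin{equation}\label{eq:indep}
\mbox{\parbox{0.82\textwidth}{any family of base variables that omits a fine point is independent, with the laws given above.}}
\end{equation}
Every product whose expectation we take below involves at most two fine points, so~\eqref{eq:indep} applies to it.

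The points other than switches satisfy $\sum|\tau_i|\le Cm^{d-1}=o(L)$ and $\sum\E\tau_i^2\le Cm^{d-1}$. A switch has $|t|\le1/8$ and $\E t^2=1/192$. Thus, for large $m$,
\begin{equation}\label{eq:V}
|T|\le L/2,\qquad \E U(p)^2\le V:=\E T^2=\sum_i\E\tau_i^2\le L/32 .
\end{equation}
Choose a uniformly random set of $L/2-T$ switches. Give these $\kappa=\frac12$, and give the others $\kappa=-\frac12$. Then $\sum_j\kappa_j=-T$. By symmetry, for $j\ne j'$,
\begin{equation}\label{eq:kappa}
\E[\kappa_j\mid\mbox{bases}]=-\frac TL,\qquad
\E[\kappa_j\kappa_{j'}\mid\mbox{bases}]=\frac{T^2-L/4}{L(L-1)} .
\end{equation}

Since $\E[T\mid\z_j,t_j]=t_j$, the law of each switch point is the one prescribed in~\eqref{eq:marg}. The laws of all the nodes therefore add up to $(M+G)\mu$, and $\E S(h)=0$ for every $h$. The sum of the values of $p$ is a constant plus $T+\sum_j\kappa_j$, so it is constant. Hence $S(p)=0$.

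Each fine or bulk point is independent of the pilot. The $\tau_i$ of the pilot add up to $U(p)$. So by~\eqref{eq:kappa}, the conditional mean of $h$ at a switch point, given the pilot, is $\E u-(\gamma+\beta U(p))/L$. This proves~\eqref{eq:cond} up to an additive constant, which vanishes because $\E S(h)=0$.

\emph{Step 5: variance.}
We may assume $I(h)=0$, as $\beta$ does not change when a constant is added to $h$. Then $\sum_i\E h(\x_i)^2=(M+G)\sigma^2(h)$, so
\begin{equation}\label{eq:expand}
\E S(h)^2\le(M+G)\sigma^2(h)-\Gamma+\Xi,\qquad
\Xi:=\sum_{i\ne j}\Cov\big(h(\x_i),h(\x_j)\big).
\end{equation}
Two points that are not switches are independent. If $j$ is a switch and $i$ is not, then~\eqref{eq:indep} and~\eqref{eq:kappa} give
\[
\Cov\big(h(\x_i),h(\x_j)\big)=-\frac\beta L\Cov\big(h(\x_i),p(\x_i)\big).
\]
For two switches $j\ne j'$ we have
\begin{align*}
\E h(\x_j)&=\E u-\gamma/L,\\
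\E[u_j\Delta_{j'}T]&=\beta\,\E[ut]+\gamma\,\E u,\\
\E[\Delta_j\Delta_{j'}T^2]&=\beta^2(V-2\E t^2)+2\beta\,\E[\Delta t^2]+2\gamma^2 .
\end{align*}
With~\eqref{eq:kappa}, these give
\begin{multline*}
L(L-1)\Cov\big(h(\x_j),h(\x_{j'})\big)\\
=-\beta^2\Big(\frac L4-V+2\E t^2\Big)-2(L-1)\beta\,\E[ut]+2\beta\,\E[\Delta t^2]+\Big(1+\frac1L\Big)\gamma^2 .
\end{multline*}
Adding over all ordered pairs and using~\eqref{eq:V}, we obtain
\[
\Xi\le-\frac{7L}{32}\beta^2-2\beta(\ell+b)+2\gamma^2
\le-\frac L8\beta^2+\frac{32}{3L}(\ell+b)^2+2\gamma^2 .
\]
By~\eqref{eq:slack} and~\eqref{eq:bulk}, the last two terms are at most $C(L/G+1/L)\Gamma$. This is at most $\Gamma$ for large $m$. Now~\eqref{eq:expand} gives $\E S(h)^2\le(M+G)\sigma^2(h)-L\beta^2/8$, and~\eqref{eq:var} follows from~\eqref{eq:V}.
\hfill$\square$

\section{MCB: Monte Carlo with balancing}\label{sec:mcb}
Lemma~\ref{lem:balance} requires $p$ to be independent of the pilot that it balances. But we cannot discard the samples used to find $p$, because a safe rule must average all its samples. We therefore take two pilots, and balance each with the approximant obtained from the other.

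An \emph{approximation scheme} is, for each $m$, a Borel map from a pilot sample and its function values to a polynomial of bounded degree. Let $K(m)$ be the largest power of two $K\le m$ with $m\ge m_0(K,d)$, so that $K(m)\to\infty$. A polynomial is \emph{accepted} if $K(m)$ exists and the polynomial is $K(m)$-regular. In Step 1 of the lemma we use the first suitable cube and coordinate in a fixed order, which makes the construction measurable. Algorithm~\ref{alg:mcb} gives the rule for $N\ge4$. For $N<4$ we use MC.

\begin{algorithm}[h!]
\DontPrintSemicolon
\KwIn{Function $f$, integer $N\ge4$, an approximation scheme.}
\KwOut{$\hat I_N\approx I(f)$.}
Set $m=\lfloor(N/4)^{1/d}\rfloor$. Draw independent pilots $A$ and $B$ of $m^d$ points each, and evaluate $f$ on them.\;
Compute approximants $p_A$ from $A$ and $p_B$ from $B$. Replace any that is not accepted by $0$.\;
Extend $A$ to $\lfloor N/2\rfloor$ points by Lemma~\ref{lem:balance} with $p=p_B$. If $p_B=0$, use independent uniform points instead.\;
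Extend $B$ to $\lceil N/2\rceil$ points in the same way, with $p=p_A$ and fresh randomness.\;
Evaluate $f$ at the new points and return $\hat I_N=\frac1N\sum_{i=1}^Nf(\x_i)$.\;
\caption{MCB: Monte Carlo with Balancing}\label{alg:mcb}
\end{algorithm}

\subsection{Bias and variance}
\begin{theorem}\label{thm:mcb}
For every approximation scheme, every $N\ge4$ and every $f\in L_2$, the MCB estimator is unbiased and
\begin{equation}\label{eq:main}
\err_N(f)^2\le\frac1N\min\big\{\sigma^2(f),\ 2\,\E\|f-p_A\|_2^2\big\},
\end{equation}
where $p_A$ is the polynomial after line 2. In particular, MCB is safe.
\end{theorem}
{\sc proof.}
Each half has at least $2m^d$ points, so $G\ge M$. The conclusions of Lemma~\ref{lem:balance} also hold when $p=0$, with $\beta=0$, because stratification does not increase the variance.

Let $S_A,U_A$ and $S_B,U_B$ be the sums $S,U$ for the two halves, so that
\[
N(\hat I_N-I(f))=S_A(f)+S_B(f).
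\]
Put $W_A=\beta(f,p_B)U_A(p_B)$ and $W_B=\beta(f,p_A)U_B(p_A)$. Apply the lemma to the first half conditionally on the pilot $B$, and to the second half conditionally on the pilot $A$. This gives $\E S_A(f)=\E S_B(f)=0$ and
\begin{equation}\label{eq:halves}
\E S_A(f)^2+\E S_B(f)^2\le N\sigma^2(f)-\E W_A^2-\E W_B^2 .
\end{equation}

Given both pilots, the two extensions are independent. By~\eqref{eq:cond},
\[
\E[S_A(f)S_B(f)]=\E\big[(U_A(f)-W_A)(U_B(f)-W_B)\big]=\E[W_AW_B].
\]
The second equality holds because $U_B(f)$ and $W_B$ have mean zero given $A$, and $W_A$ has mean zero given $B$. Since $2\E[W_AW_B]\le\E W_A^2+\E W_B^2$, the first bound follows from~\eqref{eq:halves}.

For the second bound, note that
\begin{equation}\label{eq:resid}
S_A(f)=S_A(f-p_B),\qquad S_B(f)=S_B(f-p_A).
\end{equation}
Apply~\eqref{eq:var} conditionally to these two residuals. Then use $(S_A+S_B)^2\le2S_A^2+2S_B^2$ and the fact that $p_A$ and $p_B$ have the same law.
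\hfill$\square$

\medskip
Suppose $f\in C^1(\Omega)$ is not constant. Then there is a $K$ such that all functions sufficiently close to $f$ in $C^1$ are $K$-regular. So if the scheme converges to $f$ in $C^1$, uniformly over the positions of the pilot nodes, its output is always accepted once $N$ is large. In that case~\eqref{eq:main} is the error formula $\|f-p\|_2/\sqrt N$ of MCLS, up to a factor $\sqrt2$.

\subsection{Convergence for analytic integrands}
It remains to approximate an analytic function spectrally from a pilot sample. As with equispaced samples~\cite{PTK}, we should not expect to do this stably. Instability is harmless here, because Theorem~\ref{thm:mcb} holds for every scheme.

We use a constrained polynomial fit. For $j=1,\ldots,m$, consider the polynomials $p=\sum_{|\alpha|\le m}c_\alpha T_\alpha$ that satisfy
\begin{equation}\label{eq:fit}
|c_\alpha|\le je^{-|\alpha|/j}\ \mbox{ for all }\alpha,\qquad
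|p(\x_i)-f(\x_i)|\le e^{-m/(2j)}\ \mbox{ at all pilot nodes}.
\end{equation}
Take the least $j$ for which there is such a polynomial, and return the one that minimizes $\sum c_\alpha^2$. If there is no such $j$, return $0$. The scheme needs no knowledge of the region of analyticity.

We need the following result of Madych and Nelson~\cite[Lemma 1]{MadN}; see also~\cite[Ch.~11]{Wen}. There are constants $a,\Lambda\ge1$, depending only on $d$, with this property. Let a cube $Q$ be divided into $r^d$ equal subcubes, and let $Y\subset Q$ contain a point of each. Then every polynomial $P$ of total degree $k$ with $a(k+1)\le r$ satisfies
\begin{equation}\label{eq:MN}
\sup_Q|P|\le\Lambda^{k+1}\sup_Y|P| .
\end{equation}

\begin{theorem}\label{thm:analytic}
MCB with the scheme~\eqref{eq:fit} is safe and unbiased for every $N$. If $f$ is analytic in a neighborhood of $\Omega$, there are $c,C>0$, depending on $f$ and $d$, such that for every $N$, almost surely,
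\[
|\hat I_N-I(f)|\le C\exp(-cN^{1/d}).
\]
\end{theorem}
{\sc proof.}
The first claim is Theorem~\ref{thm:mcb}. For the second we may assume that $N$ is large and that $f$ is not constant.

The Chebyshev coefficients of $f$ are bounded by $j_0e^{-|\alpha|/j_0}$ for some integer $j_0$. For large $m$, the truncated series of $f$ satisfies~\eqref{eq:fit} with $j=j_0$. So the scheme returns a polynomial $p$ with some $j\le j_0$. The difference $h=f-p$ has coefficients bounded by $2j_0e^{-|\alpha|/j_0}$. It therefore extends to a fixed complex neighborhood of $\Omega$, with a fixed bound there. Also $|h|\le e^{-m/(2j_0)}$ at the pilot nodes.

Fix a small $\theta>0$, and put $r=\lfloor\theta m\rfloor$ and $k+1=\lfloor r/a\rfloor$. Let $Q$ be a cube made of $r^d$ cells, and let $P$ be the Taylor polynomial of $h$ of degree $k$ at its center. By Cauchy's estimates, $|h-P|\le C(C_1\theta)^{k+1}$ on $Q$, where $C$ and $C_1$ depend only on $j_0$ and $d$. Applying~\eqref{eq:MN} to $P$ gives
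\[
\sup_Q|h|\le\Lambda^{k+1}\big(e^{-m/(2j_0)}+2C(C_1\theta)^{k+1}\big).
\]
Choose $\theta$ so that $\Lambda C_1\theta\le\frac12$ and $\Lambda^\theta\le e^{1/(4j_0)}$. The right-hand side is then at most $Ce^{-cm}$. Such cubes $Q$ cover $\Omega$, so $\|f-p\|_\infty\le Ce^{-cm}$ for every position of the pilot nodes.

The second derivatives of $f-p$ are uniformly bounded, so $p\to f$ in $C^1$ as well, uniformly over the nodes. Thus both $p_A$ and $p_B$ are accepted for large $N$. By~\eqref{eq:resid},
\[
|\hat I_N-I(f)|\le2\max\{\|f-p_A\|_\infty,\|f-p_B\|_\infty\}\le Ce^{-cm}.
\]
Finally, $m\ge\frac12(N/4)^{1/d}$.
\hfill$\square$

\medskip
Table~\ref{tab} summarizes the results.

\begin{table}[htbp]
\centering
\caption{Error of safe rules for analytic integrands. The lower bound for one integrand holds for almost every function~\eqref{eq:psi}. The upper bound holds for every analytic function, with constants depending on it.}\label{tab}
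\begin{tabular}{c|c|c}
Nodes & Worst case over a ball & One integrand, $N\to\infty$\\\hline
nonadaptive & $\ge\exp(-CN^{1/(2d)})$ & $\ge\exp(-CN^{1/(2d)})$\\
adaptive & $\ge\exp(-CN^{1/(2d)})$ & $O(\exp(-cN^{1/d}))$ by MCB
\end{tabular}
\end{table}

\section{Relations to classical techniques}\label{sec:relations}

\subsection{Control variates}
A control variate estimator corrects the average of $f$ by a multiple of the error in the average of $p$; see~\cite[Ch.~8]{Owen}. Equation~\eqref{eq:cond} shows that the switches make such a correction in conditional mean, without changing any weight. Using two samples, each corrected by a fit to the other, is known as cross-fitting~\cite{CCD}. It usually leaves a covariance between the halves. Here that covariance is paid for by the last term in~\eqref{eq:var}.

\subsection{Antithetics and balanced sampling}
Variables with given marginals and a constant sum generalize antithetic pairs, and are studied under the name of complete mixability~\cite{WW}. In survey sampling, the cube method~\cite{DT} draws samples that approximately reproduce known totals. Lemma~\ref{lem:balance} asks for exact balance together with the MC variance bound for every other function. The use of a sum modulo one to keep small families independent is standard; see Joffe~\cite{Jof} for a finite-field version.

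\subsection{Lower bounds}
Averaging over rough random integrands, as in Lemma~\ref{lem:noise}, is the usual route to lower bounds for randomized integration~\cite{Nov}. Math\'e~\cite{Mat} found the optimal error $1/(1+\sqrt N)$ on the unit ball of $L_2$, attained by shrinking the average toward zero. That rule is not safe, since~\eqref{eq:safe} demands exactness on constants.

Platte, Trefethen and Kuijlaars~\cite{PTK} showed that well-conditioned approximation of analytic functions from equispaced samples is limited to root-exponential convergence. Theorem~\ref{thm:barrier} has a similar conclusion, but it assumes nothing about the nodes or the conditioning. The restriction comes from~\eqref{eq:safe} alone.

\section{Discussion and future directions}
The three goals of~\cite[\S2.3]{Nak} can be met while keeping the MC error bound exactly. Doing so requires leaving the weights alone and letting the approximant act on the nodes.

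The result has limitations. MCB needs quantiles of a known polynomial and samples from its level sets, and we have not counted the cost of these operations. We have made no attempt to obtain a practical value of $m_0(K,d)$. The constant $1$ in~\eqref{eq:safe} is essential to the proof of Theorem~\ref{thm:rigid}, which says nothing about rules that may lose a constant factor to MC.

Two questions remain. One is the best constant $c$ in Theorem~\ref{thm:analytic} for a given region of analyticity, and whether it can equal that of Gauss quadrature. The other is whether a safe, spectrally convergent rule can also provide a confidence interval from the same $N$ samples.

\end{document}
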